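# Sharp warm-start bounds for a safeguarded inertial conjugate gradient projection method for monotone equations

Claude

*Autonomous unpublished manuscript*

**Keywords:** Monotone equations; Inertial extrapolation; Three-term PRP method; Warm start; Lower bounds

**Abstract.** We determine how much the inertial three-term PRP projection method of Yuan, Liang and Li gains from a good starting point on unconstrained monotone $M$-Lipschitz equations. Suppose that a solution lies within a small distance $R$ of the starting point, and let $\tau$ be the cap on the inertial parameter. If $\tau\le1/3$, the iterates stay within $R$ of that solution. If $1/3<\tau<1$, they stay within $O(1/\sqrt{\log(1/R)})$ of it. One explicit mapping on $\mathbb R^3$ shows that this order is attained even by the limit. When the first trial steplength is below $1/M$ and the tolerance $\varepsilon$ is at most a small multiple of $R$, we also find the exact order of the worst-case iteration count for every $\tau\in[0,1)$. It changes from $(R/\varepsilon)^2$ for $\tau<1/3$ to $\varepsilon^{-2}/\log(1/R)$ for $\tau>1/3$. All constants depend only on $M$ and the parameters of the method.

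## 1. Introduction

We consider the system
$$\Omega(x)=0,\tag{1.1}$$
where $\Omega:\mathbb R^n\to\mathbb R^n$ is $M$-Lipschitz and monotone, that is, $(\Omega(x)-\Omega(y))^T(x-y)\ge0$ for all $x,y$. When a sequence of related systems is solved, a starting point close to a solution is often available. Such a point is called a warm start.

The projection method of Solodov and Svaiter (1999) preserves a warm start, because no step increases the distance to any solution. So do its conjugate gradient versions, including the three-term Polak–Ribière–Polyak (PRP) method of Yuan and Zhang (2015). Inertial extrapolation gives up this step-by-step monotonicity.

Alvarez and Attouch (2001) found two conditions under which the inertial proximal method still converges. The first requires nondecreasing inertial parameters $\tau_m\le\tau<1/3$. Under conditions of this kind, Alves and Marcavillaca (2020) obtained residual bounds proportional to the initial distance.

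The second condition allows any $\tau<1$ but requires $\sum\tau_m\|x_m-x_{m-1}\|^2<\infty$. It is enforced during the run by a safeguard, as in Lorenz and Pock (2015), Ibrahim et al. (2021), and the ITTPRP algorithm of Yuan, Liang and Li (2024). The usual estimate of the distance to a solution then contains an additive constant, which does not tend to zero with the initial distance $R$.

We determine how far this constant can be reduced for ITTPRP. For $\tau\le1/3$ it can be removed. For $\tau>1/3$ and small $R$, the best distance bound has order $1/\sqrt{\log(1/R)}$. Moreover, if the first trial steplength $s$ satisfies $sM<1$, and $R$ and $\varepsilon/R$ are small, the worst-case number of iterations for tolerance $\varepsilon$ has exact order
$$
\Psi(R,\varepsilon)=
\begin{cases}
(R/\varepsilon)^2, & 0\le\tau<1/3,\\[2pt]
(R/\varepsilon)^2+\min\{(R/\varepsilon)^4,\ 1/\varepsilon\}, & \tau=1/3,\\[2pt]
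\dfrac{1}{\varepsilon^2\log(1/R)}, & 1/3<\tau<1.
\end{cases}\tag{1.2}
$$
For instance, let $\varepsilon$ be a fixed small multiple of $R$. The count is then bounded for $\tau\le1/3$, while for $\tau>1/3$ it grows like $R^{-2}/\log(1/R)$ as $R\to0$.

The main new results are those for $\tau>1/3$. The first line of (1.2) is the familiar proximal point order, and its rotation example is standard (Gu and Yang, 2020). It is also known that inertia can behave badly on spiralling trajectories (Poon and Liang, 2019; Kim, 2021). The safeguard keeps the resulting oscillation small. Our construction converts it into a much larger displacement, which the safeguard does not undo.

A different kind of instability, the separation of two runs with nearby starting points, was studied by Attia and Koren (2021) and Zhang et al. (2023). Here a single run leaves the neighbourhood of the solution near which it began. We know of no earlier sharp bound for this effect.

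Section 2 recalls the algorithm. Section 3 proves the upper bounds, Section 4 constructs the matching examples, and Section 5 concludes.

## 2. The algorithm

Yuan, Liang and Li (2024) end each iteration with a projection onto a closed convex set. Since (1.1) is unconstrained, we take that set to be $\mathbb R^n$.

**Algorithm 1 (ITTPRP).**

**Step 0.** Choose $x_0=x_{-1}$, $\mu,s,\sigma>0$, $\rho,\varepsilon\in(0,1)$ and $\tau\in[0,1)$. Set $m=0$.

**Step 1.** Stop if $\|\Omega(x_m)\|\le\varepsilon$. Otherwise put $\Delta_m=x_m-x_{m-1}$ and
$$\tau_m=\min\Big\{\tau,\frac1{m^2\|\Delta_m\|^2}\Big\},\qquad v_m=x_m+\tau_m\Delta_m,\tag{2.1}$$
with $\tau_m=\tau$ when $\Delta_m=0$.

**Step 2.** Put $g_m=\Omega(v_m)$ and stop if $\|g_m\|\le\varepsilon$. Otherwise put $d_m=-g_m+w_m$, where $w_0=0$ and, for $m\ge1$,
$$w_m=\frac{(g_m^Ty_m)d_{m-1}-(g_m^Td_{m-1})y_m}{\max\{\mu\|d_{m-1}\|\|y_m\|,\ \|g_{m-1}\|^2\}},\qquad y_m=g_m-g_{m-1}.$$

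**Step 3.** Put $t_m=v_m+\alpha_md_m$, where $\alpha_m$ is the largest $\alpha\in\{s,s\rho,s\rho^2,\dots\}$ with
$$-\Omega(v_m+\alpha d_m)^Td_m\ge\sigma\alpha\|\Omega(v_m+\alpha d_m)\|\|d_m\|^2.\tag{2.2}$$

**Step 4.** Put $h_m=\Omega(t_m)$ and stop if $\|h_m\|\le\varepsilon$. Otherwise put
$$x_{m+1}=v_m-\lambda_mh_m,\qquad \lambda_m=h_m^T(v_m-t_m)/\|h_m\|^2.$$

**Step 5.** Increase $m$ by one and return to Step 1.

The tolerance only truncates the sequences. We therefore let them continue unless an exact zero is found, and write $N_\varepsilon$ for the first iteration at which one of the three tests succeeds. Steps 3 and 4 give
$$\Delta_{m+1}=\tau_m\Delta_m-\lambda_mh_m,\qquad\lambda_m\ge0,\qquad h_m^T(x_{m+1}-t_m)=0.\tag{2.3}$$

**Remark 2.1.** For $m\ge1$, (2.1) gives $\tau_m\|\Delta_m\|^2\le m^{-2}$ and $\|v_m-x_m\|\le1/m$. The proof of Lemma 3.3 in Yuan, Liang and Li (2024) uses $\sum\tau_m\|\Delta_m\|<\infty$, which these estimates do not supply. We do not use that lemma.

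**Lemma 2.1.** *Let $\kappa=1+2/\mu$. Then $g_m^Tw_m=0$, $\|w_m\|\le(2/\mu)\|g_m\|$ and $\|d_m\|\le\kappa\|g_m\|$. For $m\ge1$,*
$$\|w_m\|\le\frac{2\|y_m\|\|d_{m-1}\|}{\|g_{m-1}\|^2}\|g_m\|\qquad\text{and}\qquad\|w_m\|\le4\kappa\|y_m\|.\tag{2.4}$$

**Proof.** All but the last inequality follow directly from the formula for $w_m$. If $\|g_m\|\le2\|g_{m-1}\|$, the last one follows from the first inequality in (2.4). Otherwise $\|g_m\|\le2\|y_m\|$, so $\|w_m\|\le(4/\mu)\|y_m\|$. ∎

In particular $g_m^Td_m=-\|g_m\|^2$, so the line search is finite by continuity.

## 3. Upper bounds

**Hypothesis A.** (i) The solution set $S$ of (1.1) is nonempty. (ii) The mapping $\Omega$ is monotone and $M$-Lipschitz.

Throughout, $\bar x\in S$ and $\|x_0-\bar x\|\le R$, where $0<R\le1/e$. We write
$$a=\frac1{\sqrt{\log(1/R)}},\qquad B=\frac4{\sqrt{1-\tau}},$$
$$\phi_m=\|x_m-\bar x\|^2,\quad\psi_m=\phi_m-\phi_{m-1},\quad D_m=\|\Delta_m\|^2,\quad Q_m=\|\Delta_{m+1}-\Delta_m\|^2.$$
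Note that $2R\le a^2\le a\le1$. The letters $c,C$ denote positive constants that depend only on $M,\mu,s,\sigma,\rho,\tau$ and may change from line to line.

The next lemma combines the identity behind the analysis of Alvarez and Attouch (2001) with backward weights of the kind used by Attouch and Cabot (2020).

**Lemma 3.1.** *Under Hypothesis A, the numbers $e_m=2\lambda_mh_m^T(t_m-\bar x)$ are nonnegative, and*
$$\psi_{m+1}=\tau_m\psi_m+2\tau_mD_m-(1-\tau_m)D_{m+1}-\tau_mQ_m-e_m.\tag{3.1}$$
*Whenever $x_N$ is generated,*
$$\phi_N+(1-\tau)\sum_{m=1}^ND_m+\sum_{m=0}^{N-1}\tau_mQ_m\le\phi_0+\frac{1+\tau}{1-\tau}\sum_{m=1}^N\tau_mD_m.\tag{3.2}$$

**Proof.** Monotonicity gives $e_m\ge0$. By (2.3),
$$\phi_{m+1}=\|v_m-\bar x\|^2-\|x_{m+1}-v_m\|^2-e_m.\tag{3.3}$$
We obtain (3.1) by substituting
$$\|v_m-\bar x\|^2=\phi_m+\tau_m\psi_m+\tau_m(1+\tau_m)D_m,$$
$$\|x_{m+1}-v_m\|^2=(1-\tau_m)D_{m+1}-\tau_m(1-\tau_m)D_m+\tau_mQ_m.$$

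Define $p_N=0$ and $p_{m-1}=1+\tau_mp_m$. Then $1\le p_m\le1/(1-\tau)$ for $m<N$, and every sequence with $\xi_0=0$ satisfies
$$\sum_{m=1}^N\xi_m=\sum_{m=0}^{N-1}p_m(\xi_{m+1}-\tau_m\xi_m).\tag{3.4}$$
Apply this to $\xi_m=\psi_m$ and insert (3.1). The left side is $\phi_N-\phi_0$. On the right, $D_0=0$, and the coefficient of $D_m$ for $1\le m\le N$ is
$$2\tau_mp_m-(1-\tau_{m-1})(1+\tau_mp_m)\le\frac{1+\tau}{1-\tau}\tau_m-(1-\tau).$$
This proves (3.2). ∎

**Theorem 3.1.** *Let Hypothesis A hold. If $\tau\le1/3$, then $\|x_m-\bar x\|\le R$ for all $m$. For every $\tau\in[0,1)$,*
$$\|x_m-\bar x\|\le Ba=\frac4{\sqrt{(1-\tau)\log(1/R)}},\qquad\sum_mD_m\le\frac{B^2a^2}{1-\tau}.\tag{3.5}$$

**Proof.** The inequality $\tau(1+\tau)/(1-\tau)\le1-\tau$ is equivalent to $\tau\le1/3$. Hence the first assertion follows from (3.2).

In general, (3.3) gives
$$\|x_{m+1}-\bar x\|\le\|v_m-\bar x\|\le2\|x_m-\bar x\|+\|x_{m-1}-\bar x\|.$$
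Thus $\|x_m-\bar x\|\le3^mR$ and $\|\Delta_m\|\le\frac43\,3^mR$. Let $k=\lfloor\frac13\log(1/R)\rfloor$, so that $9^k\le1/R$. Using the exponential bound up to $k$ and the safeguard afterwards,
$$\sum_m\tau_mD_m\le2\cdot9^kR^2+\sum_{m>k}\frac1{m^2}\le2R+\frac2{k+1}\le7a^2.$$
The right side of (3.2) is therefore at most $15a^2/(1-\tau)\le B^2a^2$. ∎

It also follows that $\|v_m-\bar x\|\le3Ba$.

**Lemma 3.2.** *If Hypothesis A holds and $sM<1$, then for $m\ge1$,*
$$\|g_m\|^2\le C(D_{m-1}+D_m+D_{m+1}).$$

**Proof.** For $0<\alpha\le s$, the vector $h=\Omega(v_m+\alpha d_m)$ satisfies
$$\|h\|\le(1+\kappa)\|g_m\|,\qquad-h^Td_m\ge\|g_m\|^2-\alpha M\|d_m\|^2.\tag{3.6}$$
If (2.2) rejects $\alpha$, then $\alpha\kappa^2(M+\sigma\|h\|)>1$. Since $\|g_m\|\le3MB$, we conclude that $\alpha_m\ge c$.

We have $\|d_m\|^2=\|g_m\|^2+\|w_m\|^2$ and $\|x_{m+1}-v_m\|=-\alpha_mh_m^Td_m/\|h_m\|$. Hence (3.6) and Lemma 2.1 give
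$$(1-sM)\|g_m\|^2\le-h_m^Td_m+\|w_m\|^2\le C\|g_m\|\big(\|x_{m+1}-v_m\|+\|y_m\|\big).$$
Finally, $\|x_{m+1}-v_m\|\le\|\Delta_{m+1}\|+\|\Delta_m\|$ and $\|y_m\|\le M(2\|\Delta_m\|+\|\Delta_{m-1}\|)$. ∎

**Theorem 3.2.** *If Hypothesis A holds, $sM<1$ and $0<\varepsilon\le R\le1/e$, then $N_\varepsilon\le C\,\Psi(R,\varepsilon)$.*

**Proof.** Since $\Psi\ge1$, it suffices to bound any integer $N$ with $8\le N\le N_\varepsilon$. Summing Lemma 3.2 over $N/2\le m<N$ gives
$$N\varepsilon^2\le C\sum_{N/4\le m\le N}D_m.\tag{3.7}$$

*Part I: $\tau\ne1/3$.* For $\tau<1/3$, (3.2) bounds the sum by $R^2/(1-3\tau)$. For $\tau>1/3$, (3.5) bounds it by $Ca^2$. These are the first and third lines of (1.2).

*Part II: $\tau=1/3$.* Now (3.2) gives
$$2\sum_{m=1}^N\Big(\frac13-\tau_m\Big)D_m+\sum_{m=0}^{N-1}\tau_mQ_m\le R^2.$$
Let $I$ be the set of $1\le m\le N$ with $\tau_m\le1/6$, or equivalently $D_m\ge6/m^2$. Then $\sum_{m\in I}D_m\le3R^2$. By (3.7), $N\varepsilon^2\le C(R^2+1/N)$, so
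$$N\le C\big((R/\varepsilon)^2+1/\varepsilon\big).\tag{3.8}$$

The terms $Q_m$ with $m<N$ and $m\notin I$ sum to at most $6R^2$. For $m\in I$ with $m<N$, we have $Q_m\le2D_m+2D_{m+1}$, and $D_{m+1}\le D_m$ unless $m+1\in I$. Hence $\sum_{m<N}Q_m\le24R^2$. Summation by parts and Theorem 3.1 give
$$\sum_{m=1}^ND_m=\Delta_N^T(x_N-\bar x)-\sum_{m=0}^{N-1}(\Delta_{m+1}-\Delta_m)^T(x_m-\bar x)\le2R^2+5R^2\sqrt N.$$
By (3.7), $N\le C(R/\varepsilon)^4$. Together with (3.8), this gives the second line of (1.2). ∎

**Remark 3.1.** The loss for $\tau>1/3$ can be avoided by rescaling the safeguard. Replace the numerator $1$ in (2.1) by $s^2\|\Omega(x_0)\|^2$. Lemma 3.1 only needs $0\le\tau_m\le\tau$, and the right side of (3.2) becomes at most $CR^2$. Thus $\|x_m-\bar x\|\le CR$ for every $\tau<1$. If also $sM<1$ and $\varepsilon\le R$, the proofs of Lemma 3.2 and (3.7) give $N_\varepsilon\le C(R/\varepsilon)^2$.

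## 4. Lower bounds and discussions

We first describe the algorithm on mappings with a small Lipschitz constant. We then give the examples for the distance and for the iteration count.

### 4.1. Mappings with a small Lipschitz constant

**Lemma 4.1.** *Put $K=4/(1-\tau)$. Let Hypothesis A hold with a Lipschitz constant $L\le1/(sK^2)$. Suppose that $\Omega(x_0)\neq0$ and that $R$ is so small that $3\sigma Ba\le2$. Then no exact zero is found, and the following hold for all $m$.*

*(i) $\alpha_m=s$, $\|t_m-v_m\|\le2s\|g_m\|$ and $\|h_m-g_m\|\le2sL\|g_m\|$. Moreover, $\lambda_m=s(1+O(sL))$ and $s/2\le\lambda_m\le2s$.*

*(ii) $\|\Delta_m\|\le Ks\|g_m\|$, $\|w_m\|\le3KsL\|g_m\|$ and $\|g_{m+1}-g_m\|\le KsL\|g_m\|$.*

*(iii) The points $x_m,v_m,t_m$ lie within $4Ba$ of $\bar x$. If $\|\Omega(x_m)\|>2\varepsilon$, no stopping test succeeds at iteration $m$.*

**Proof.** Note that $K\ge4$ and $sL\le1/16$. Assume that $g_m\ne0$ and that the first two bounds of (ii) hold at $m$. This is true for $m=0$.

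Then $\|d_m\|^2\le2\|g_m\|^2$, so $h=\Omega(v_m+sd_m)$ satisfies
$$\|h-g_m\|\le2sL\|g_m\|,\qquad\big|h^Td_m+\|g_m\|^2\big|\le2sL\|g_m\|^2.$$
Also $\sigma s\|g_m\|\le3\sigma sLBa\le1/8$. Therefore
$$\sigma s\|h\|\|d_m\|^2\le\tfrac12\|g_m\|^2\le-h^Td_m,$$
and $\alpha_m=s$. The rest of (i) follows from $\lambda_m=-sh^Td_m/\|h\|^2$.

Since $\|x_{m+1}-v_m\|\le\|t_m-v_m\|$ and $\tau K+2=K-2$, we have
$$\|\Delta_{m+1}\|\le(K-2)s\|g_m\|,\qquad\|v_{m+1}-v_m\|\le Ks\|g_m\|.$$
This gives the third bound of (ii), and hence $\|g_{m+1}\|\ge(1-2/K)\|g_m\|>0$. The first bound at $m+1$ follows. The second follows from the first inequality in (2.4), which closes the induction.

For (iii), note that $\|t_m-\bar x\|\le(1+2sL)\|v_m-\bar x\|\le4Ba$. Also $\|\Omega(x_m)-g_m\|\le\|g_m\|/4$ and $\|h_m-g_m\|\le\|g_m\|/8$. Thus both $\|g_m\|$ and $\|h_m\|$ are at least $\|\Omega(x_m)\|/2>0$. ∎

For $\tau>1/3$ and a small number $\theta>0$, put
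$$\beta=\frac{3\tau-1}{4(1-\tau)^2},\qquad\omega=\frac\theta s,\qquad\eta=\frac{\beta\theta^2}s.\tag{4.1}$$
We require $\eta\le\omega$ and $4\omega\le\min\{M,1/(sK^2)\}$. The first two coordinates of a point are identified with a complex number $X$. The complex coordinates of $x_m,v_m,t_m$ are denoted by $X_m,V_m,T_m$.

**Lemma 4.2.** *Let $\tau>1/3$, and fix $\theta$ sufficiently small. Suppose that Lemma 4.1 applies with $L=4\omega$, that $|X_0|=R$, and that $\Omega(x)=((\eta+i\omega)X,\ \Omega^\perp(x))$. Suppose also that, for some $b\in[0,R]$,*
$$\|\Omega^\perp(v_m)\|\le\omega(|V_m|+b)\quad\text{for all }m.$$
*Then, reading $1/0$ as $\infty$,*
$$|X_m|\le C(1/m+b)\qquad(m\ge1),\tag{4.2}$$
$$|X_m|\ge\tfrac12\min\{Re^{\beta\theta^2m},\,1/m\},\qquad|T_m|\ge\tfrac12|X_m|\qquad(0\le m\le1/R).\tag{4.3}$$

**Proof.** In this proof the constants in $O(\cdot)$, and the further smallness conditions on $\theta$, depend only on $\tau$.

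We have $s\|g_m\|\le3\theta(|V_m|+b)$ and $t_m=v_m-sg_m+sw_m$. By Lemma 4.1,
$$T_m=(1-i\theta)V_m+O\big(\theta^2(|V_m|+b)\big).\tag{4.4}$$
The number $\theta_m=\lambda_m\omega=\theta+O(\theta^2)$ is real. From $X_{m+1}=V_m-\lambda_m(\eta+i\omega)T_m$ we obtain
$$X_{m+1}=\big[1-i\theta_m-(1+\beta)\theta^2\big]V_m+O\big(\theta^3(|V_m|+b)\big).\tag{4.5}$$
The logarithm of the bracket is $-i\theta_m-(\frac12+\beta)\theta^2+O(\theta^3)$.

*Part I: the upper bound.* By (4.5) and Remark 2.1, $|X_1|\le2R$ and
$$|X_{m+1}|\le(1-\theta^2/4)|X_m|+1/m+b\qquad(m\ge1).$$
Iterating this inequality gives (4.2).

*Part II: the lower bound.* Let $1\le N\le1/R$, and assume inductively that $|X_m|\ge R/2$ for $m<N$. We claim that $X_m=e^{\ell_m}X_{m-1}$ with $|\ell_m|\le2\theta/(1-\tau)$ for all $m\le N$.

The claim holds with $\ell_0=0$. If it holds at some $m<N$, then
$$V_m=X_m\big[1+\tau_m(1-e^{-\ell_m})\big]=X_m(1+O(\theta)).$$
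In particular $b\le4|V_m|$, so the error in (4.5) is $O(\theta^3|V_m|)$. Taking logarithms,
$$\ell_{m+1}=\tau_m\ell_m-\tfrac12\tau_m(1+\tau_m)\ell_m^2-i\theta_m-(\tfrac12+\beta)\theta^2+O(\theta^3).\tag{4.6}$$
Thus $|\ell_{m+1}|\le\tau|\ell_m|+\theta+O(\theta^2)\le2\theta/(1-\tau)$, which proves the claim.

Define real sequences by $k_0=\gamma_0=0$ and
$$k_{m+1}=\tau_mk_m+1,\qquad\gamma_{m+1}=\tau_m\gamma_m+\tfrac12\tau_m(1+\tau_m)k_m^2-\tfrac12-\beta.$$
They are bounded in terms of $\tau$. Because $\tau_m\le\tau<1$, the errors in (4.6) accumulate as a geometric series. We first obtain $\ell_m=-ik_m\theta+O(\theta^2)$. Inserting this into the quadratic term and taking real parts then gives
$$\operatorname{Re}\ell_m=\gamma_m\theta^2+O(\theta^3)\qquad(m\le N).$$

Along any stretch of indices on which $\tau_m=\tau$, the number $k_m$ approaches $1/(1-\tau)$ and $\gamma_m$ approaches
$$\frac1{1-\tau}\Big[\frac{\tau(1+\tau)}{2(1-\tau)^2}-\frac12-\beta\Big]=\frac\beta{1-\tau}>\frac32\beta.$$
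The approach is geometric, with constants depending only on $\tau$. Hence, if $0\le j<N$ and $\tau_m=\tau$ for $j<m<N$,
$$\log\frac{|X_N|}{|X_j|}\ge(N-j)\Big(\frac32\beta\theta^2-O(\theta^3)\Big)-O(\theta^2)\ge\beta\theta^2(N-j)-\log2.\tag{4.7}$$

If $\tau_m=\tau$ for all $m<N$, take $j=0$ to get $|X_N|\ge\frac12Re^{\beta\theta^2N}$. Otherwise let $j$ be the last index below $N$ with $\tau_j<\tau$. Then $j\ge1$, and (2.1) and Lemma 4.1 give
$$1/j<\|\Delta_j\|\le3K\theta(|V_j|+b)\le12K\theta|X_j|\le|X_j|.$$
So (4.7) gives $|X_N|\ge1/(2N)$.

In both cases $|X_N|\ge R/2$, which closes the induction and proves the first bound in (4.3). By (4.4), $T_m=X_m(1+O(\theta))$ for $m\le1/R$, which proves the second. ∎

From now on $\theta$ is fixed. Put
$$m_0=\Big\lceil\frac{\log(1/R)}{\beta\theta^2}\Big\rceil,\qquad m_1=\lfloor R^{-1/2}\rfloor.$$
For small $R$ we have $2m_0\le m_1\le1/R$. Under the assumptions of Lemma 4.2, it follows that
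$$\sum_{m=m_0}^{2m_0-1}|T_m|^2\ge\frac1{64m_0}\ge ca^2,\qquad\|\Omega(x_m)\|\ge\frac{\omega R}2\quad(m\le m_1).\tag{4.8}$$

### 4.2. Displacement of the limit

For $x=(X,z)\in\mathbb C\times\mathbb R=\mathbb R^3$, define
$$F(x)=(i\omega X,\,0)+\eta\big(x-(0,\|x\|)\big)=\big((\eta+i\omega)X,\ -f(X,z)\big),\tag{4.9}$$
where $f(X,z)=\eta\big(\sqrt{|X|^2+z^2}-z\big)\ge0$.

The first term is skew-symmetric and $x\mapsto(0,\|x\|)$ is nonexpansive. Hence $F$ is monotone and $3\omega$-Lipschitz. Its solution set is the ray $S=\{(0,z):z\ge0\}$. Considering $z\ge0$ and $z<0$ separately shows that $F$ also satisfies the global error bound $\|F(x)\|\ge\eta\operatorname{dist}(x,S)$.

**Theorem 4.1.** *Let $1/3<\tau<1$, and let $M>0$ and the other parameters be arbitrary. The mapping (4.9) satisfies Hypothesis A, and there are $c,R_0>0$ with the following property. Let $x_0=(X_0,z_0)$, where $0<|X_0|=R\le R_0$ and $0\le z_0\le R$. Then $\operatorname{dist}(x_0,S)=R$, and the iterates converge to a solution $x_\infty$ with*
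$$\|x_\infty-x_0\|\ge\frac c{\sqrt{\log(1/R)}}.$$
*For any tolerance $0<\varepsilon<\omega R/4$, the last iterate $x_{N_\varepsilon}$ satisfies the same bound.*

**Proof.** Take $\bar x=(0,z_0)$. Lemma 4.1 applies for small $R_0$. The last coordinate of $x_m$ satisfies
$$z_{m+1}-z_m=\tau_m(z_m-z_{m-1})+\lambda_mf(t_m).$$
Thus $z_m$ is nondecreasing and the last coordinate of $v_m$ is nonnegative. It follows that $f(v_m)\le\eta|V_m|$, so Lemma 4.2 applies with $b=0$.

For $x\neq0$, the identity $(\|x\|-z)(\|x\|+z)=|X|^2$ gives $f(x)\ge\eta|X|^2/(2\|x\|)$. Also $\|t_m\|\le R+4Ba\le5Ba$. By (4.8), for every $N\ge2m_0$,
$$z_N-z_0\ge\sum_{m=m_0}^{2m_0-1}\lambda_mf(t_m)\ge\frac{s\eta}{20Ba}\sum_{m=m_0}^{2m_0-1}|T_m|^2\ge ca.$$

The sequence $z_m$ is bounded, so it converges. By (3.5), $\Delta_m\to0$. Then (2.3) and Lemma 4.1 give $g_m\to0$, hence $V_m\to0$ and $X_m\to0$. This proves the assertion about $x_\infty$.

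Finally, if $\varepsilon<\omega R/4$, then (4.8) and Lemma 4.1(iii) give $N_\varepsilon>m_1\ge2m_0$. ∎

Thus the order in (3.5) is optimal for every $\tau>1/3$, and one mapping serves for all small $R$. The threshold $1/3$ in Theorem 3.1 is therefore exact.

### 4.3. Iteration counts

**Theorem 4.2.** *Let $0\le\tau<1$, and let $M>0$ and the other parameters be arbitrary. There are $c,c_0,R_0>0$ with the following property. If $0<R\le R_0$ and $0<\varepsilon\le c_0R$, there is a monotone $M$-Lipschitz mapping in dimension at most four, with a unique zero, and a starting point at distance $R$ from that zero, such that*
$$N_\varepsilon\ge c\,\Psi(R,\varepsilon).$$

**Proof.** *Part I: $\tau>1/3$.* We direct the displacement of Theorem 4.1 into a slowly rotating plane. Let $b\in(0,R]$ be chosen later; no constant below depends on it. Put $A=8Ba$ and $\nu=\omega b/A\le\omega$. On $\mathbb C\times\mathbb R^2$ define
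$$G(X,z,u)=\big((\eta+i\omega)X,\ -\tilde f-\nu u,\ \nu z\big),\qquad\tilde f=f(X,z+A).$$
This is a translate of $F$ plus a skew-symmetric mapping, so it is monotone and $4\omega$-Lipschitz. Its only zero is $\bar x=0$. Start from $x_0=(R,0,0)$.

By Lemma 4.1, all $x_m,v_m,t_m$ lie in the ball $\|x\|\le A/2$. In this ball, $\sqrt{|X|^2+(z+A)^2}+z+A$ lies between $A$ and $3A$. Therefore
$$\frac{\eta|X|^2}{3A}\le\tilde f\le\frac{\eta|X|^2}A\le\eta|X|.\tag{4.10}$$
In particular $\|G^\perp(v_m)\|\le\eta|V_m|+\nu A\le\omega(|V_m|+b)$, so Lemma 4.2 applies.

In the same ball, $\omega|X|\le\|G(x)\|$ and $\nu\|(z,u)\|\le\|G(x)\|+\tilde f\le2\|G(x)\|$. Hence
$$\|G(x)\|\ge\nu\|x\|/3.\tag{4.11}$$

We first show that the iterates move away from the solution. By (2.3),
$$z_{m+1}-z_m-\tau_m(z_m-z_{m-1})\ge\lambda_m\big(\tilde f(t_m)-\nu A\big).$$
Apply (3.4) with $N=m_1$ to the increments of $z_m$. Using (4.8), (4.10) and $\nu A\le\omega R$, we get
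$$z_{m_1}\ge ca^2/A-Cm_1R\ge ca-C\sqrt R.$$
Consequently there is $c_1>0$ such that $\|x_{m_1}\|\ge2c_1a$ for small $R$.

Next we show that they return slowly. By (4.2), Remark 2.1 and Lemma 4.1, each of $|V_m|$, $\|g_m\|$, $\|\Delta_m\|$ and $|T_m|$ is at most $C(1/m+b)$ for $m\ge1$. By (4.10), in the ball we have
$$G(x)^Tx=\eta|X|^2-z\tilde f\le\tfrac32\eta|X|^2.$$
Thus $0\le e_m\le C|T_m|^2$, and the identity (3.1) gives
$$|\psi_{m+1}|\le\tau|\psi_m|+C(m^{-2}+b^2)\qquad(m\ge1).$$
Since $|\psi_1|\le C$, it follows that $|\psi_m|\le C(m^{-2}+b^2)$. For $m\ge m_1$ we obtain
$$\|x_m\|^2\ge4c_1^2a^2-C/m_1-Cmb^2.$$

Now $1/m_1=o(a^2)$ as $R\to0$. Hence there is $c_2>0$ such that, for small $R$,
$$\|x_m\|\ge c_1a\qquad(m_1\le m\le c_2a^2/b^2).$$
Use (4.11) for these indices and (4.8) for $m\le m_1$. Since $\nu a=\omega b/(8B)$ and $R\ge b$, there is $c_3>0$ with
$$\|G(x_m)\|\ge c_3b\qquad(0\le m\le c_2a^2/b^2).$$
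Take $c_0=c_3/3$ and $b=3\varepsilon/c_3\le R$. Lemma 4.1(iii) gives $N_\varepsilon\ge c_2a^2/b^2\ge ca^2/\varepsilon^2$, as required.

*Part II: $\tau\le1/3$.* Take $\Omega(X)=i\nu X$ on $\mathbb C$, with $\nu=5\varepsilon/R$ and $x_0=R$. For small $c_0$ and $R_0$, we have $\nu\le M$ and Lemma 4.1 applies with $L=\nu$. No test succeeds while $\phi_m\ge R^2/4$.

Here $e_m=0$. Theorem 3.1 gives $\|g_m\|\le3\nu R$, and so $D_m\le C\nu^2R^2$. By (3.1), $|\psi_m|\le C\nu^2R^2$. Therefore $N_\varepsilon\ge c\nu^{-2}\ge c(R/\varepsilon)^2$.

It remains to prove the second term of $\Psi$ for $\tau=1/3$. Since $D_m\le C\varepsilon^2$, we have $\tau_m=1/3$ for $m\le c/\varepsilon$. For $m\ge1$ in this range, (2.3) gives
$$\Delta_{m+1}-\Delta_m=\tfrac13(\Delta_m-\Delta_{m-1})-(\lambda_mh_m-\lambda_{m-1}h_{m-1}).$$
By Lemma 4.1, the last bracket has norm at most $C\nu^2R$. Hence $Q_m\le C(9^{-m}\nu^2+\nu^4)R^2$. Summing (3.1) for $N\le c/\varepsilon$ gives
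$$\phi_0-\phi_N=\tfrac13(\phi_0-\phi_{N-1})+\tfrac23D_N+\tfrac13\sum_{m<N}Q_m.$$
By induction, $\phi_0-\phi_N\le C(\nu^2+N\nu^4)R^2$. For small $c_0$, we conclude that $N_\varepsilon\ge c\min\{\nu^{-4},1/\varepsilon\}$. ∎

**Remark 4.1.** The effect comes from the safeguard and does not depend on the PRP formula. Consider the inertial proximal method $x_{m+1}=(I+s\Omega)^{-1}(v_m)$, with the rule (2.1) and the same tests. Put $t_m=x_{m+1}$, $\alpha_m=\lambda_m=s$, $d_m=-h_m$ and $w_m=g_m-h_m$. Then (2.3) holds. Monotonicity gives $\|h_m\|\le\|g_m\|$, so $\|w_m\|\le sL\|g_m\|$, and the induction in Lemma 4.1 goes through. Lemma 3.2 follows from $s\|g_m\|\le(1+sM)\|x_{m+1}-v_m\|$. All four theorems therefore hold for this method, without the restriction $sM<1$.

## 5. Conclusions

For unconstrained Lipschitz monotone equations, ITTPRP always stays within a constant multiple of its initial distance from a solution exactly when $\tau\le1/3$. For $1/3<\tau<1$ and small $R$, the best bound has order $1/\sqrt{\log(1/R)}$. When $sM<1$ and both $R$ and $\varepsilon/R$ are small, Theorems 3.2 and 4.2 show that (1.2) is the exact order of the worst-case iteration count. The lower bounds also hold for $sM\ge1$, where we do not claim matching upper bounds on the count.

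The value $\tau=0.1$ used in the experiments of Yuan, Liang and Li (2024) lies in the stable range. For larger values, scaling the safeguard by the initial residual, as in Remark 3.1, restores a distance bound proportional to $R$ without additional function evaluations.
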